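# Gradient Descent for Deep Linear Transformers: Symmetry Breaking between Layers and Convergence to Optimal Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear transformer with $L$ layers can run $L$ steps of gradient descent on the regression problem in its prompt, with a different step size in each layer. Well-chosen step sizes give Chebyshev acceleration, but it has been unclear whether training finds them. We prove that it does. For rotation-invariant prompts and weights initialized at multiples of the identity, plain gradient descent converges to the optimal step-size schedule if and only if the initial multiples are pairwise distinct. We bound the number of iterations explicitly, with logarithmic dependence on the initial separation. For Gaussian prompts whose covariances have eigenvalues in $[1/\kappa,1]$, training takes polynomial time and reaches risk $\varepsilon$ at depth $O(\sqrt\kappa\log(1/\varepsilon))$. In the worst case no weights of the architecture do better, and identical initialization needs depth $\Omega(\kappa\log(1/\varepsilon))$. For power-law spectra, an arbitrarily small perturbation of the initialization doubles the exponent of the depth scaling law.

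## 1 Introduction

Trained transformers can solve a new regression problem from examples placed in their prompt. A common explanation is that their layers carry out the steps of an optimization method [1, 15]. Weights that implement such methods are easy to construct, but it is much harder to show that training produces them. Convergence is understood for one layer of linear attention [18] and for looped models, in which all layers share their weights [6]. With separate weights, the risk is a non-convex polynomial whose degree grows with the depth. In this article we determine the limit of gradient descent, and bound its running time, for separate weights at any depth.

We use the model of [1, 6, 7]. A prompt consists of covariates $x_1,\dots,x_n\in\mathbb R^d$, labels $y_j^{(0)}=\langle w,x_j\rangle$, and a query $x_{n+1}$ with placeholder label $y_{n+1}^{(0)}=0$. The vector $w$ is independent of the covariates and satisfies $\mathbb E ww^\top=I$. Layer $\ell$ has a key-query matrix $A_\ell\in\mathbb R^{d\times d}$ and updates the labels by linear attention,

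$$
y_j^{(\ell)}=y_j^{(\ell-1)}-\frac1n\sum_{i=1}^n (x_j^\top A_\ell x_i)\,y_i^{(\ell-1)},\qquad j\in[n+1].
$$

The prediction is $-y^{(L)}_{n+1}$. Put $H=\frac1n\sum_{i\le n}x_ix_i^\top$. By induction, $y_j^{(\ell)}=y_j^{(0)}-\langle w_\ell,x_j\rangle$, where $w_0=0$ and $w_\ell=w_{\ell-1}+A_\ell H(w-w_{\ell-1})$. The mean squared error, divided by that of the zero predictor, is therefore

$$
\mathcal R(A)=\frac{\mathbb E\,|X^\top x_{n+1}|^2}{\mathbb E\,|x_{n+1}|^2},\qquad X=(I-A_LH)\cdots(I-A_1H).\tag{1}
$$

We assume that $\mathcal R$ is finite and train all entries of all layers simultaneously:

$$
A_\ell(k+1)=A_\ell(k)-\frac{\eta_k d}{2}\,\nabla_{A_\ell}\mathcal R(A(k)),\qquad A_\ell(0)=a_\ell(0)I.\tag{2}
$$

Call the prompts *rotation-invariant* if applying a fixed orthogonal matrix to all $n+1$ covariates preserves their joint law. In this case $A_\ell(k)=a_\ell(k)I$ for all $k$ (Lemma 2.1), where

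$$
a(k+1)=a(k)-\frac{\eta_k}{2}\nabla R(a(k)),\qquad R(a)=\int\prod_{\ell=1}^L(1-a_\ell\lambda)^2\,d\mu(\lambda).\tag{3}
$$

Here $\mu(B)=\mathbb E[x_{n+1}^\top\mathbf 1_B(H)x_{n+1}]/\mathbb E|x_{n+1}|^2$ is the *spectral measure* of the prompts.

The iteration (3) also describes the tuning of $L$ step sizes by backpropagation through unrolled gradient descent on convex quadratics. That application needs no rotation invariance, and $\mu$ may come from a finite training set. Takabe and Wadayama [13] observed that step sizes learned in this way resemble Chebyshev steps. The question in both settings is whether gradient descent finds the best schedule, and whether it does so in polynomial time.

### 1.1 Contribution and Outline

| | Parameters across steps | Type of result | Acceleration |
|---|---|---|---|
| [18] | one layer | convergence of gradient flow | no |
| [6], [16] | shared | convergence of training | no |
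| [2] | shared or identically initialized | dynamics and scaling laws | no |
| [1] | separate | stationary points | not addressed |
| [7], [13] | separate | constructions and experiments | no training guarantee |
| **This work** | **separate** | **gradient descent, explicit time** | **learned** |

*Table 1: Results on linear attention and unrolled gradient descent.*

Let $\|\cdot\|$ be the norm of $L^2(\mu)$, let $\mathcal P_m$ be the space of real polynomials of degree at most $m$, and define

$$
R_*=\min\{\|p\|^2:\ p\in\mathcal P_L,\ p(0)=1\},\qquad R_{\rm tied}=\inf_{\alpha\in\mathbb R}R(\alpha,\dots,\alpha).
$$

The value $R_*$ is the least risk of any first-order method with $L$ gradient evaluations and scalar coefficients fixed in advance, momentum methods included [11]. Our time bounds use two constants $K,M>0$ that satisfy

$$
\mu\big((0,2/K)\big)\le R_*/2,\tag{4}
$$

$$
\|\lambda u\|\le M\,\|(1-\alpha\lambda)u\|\qquad\text{for all }\alpha\in\mathbb R,\ u\in\mathcal P_{L-1}.\tag{5}
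$$

Thus $2/K$ is an effective lower edge of the spectrum, and $M$ limits how sharply a polynomial can concentrate near one eigenvalue. Both constants exist under the assumptions below (Lemma 2.2). We prove three main results.

**I. Convergence to the optimal schedule.** The first theorem applies to general spectra. Since $K$ may be enlarged freely, it covers every initial point $a(0)\in\mathbb R^L$.

**Theorem 1.1.** *Let $L\ge2$. Let $\mu$ be a probability measure on $(0,\infty)$ with at least $L+1$ support points and a finite moment of order $2L$. Let $K,M$ satisfy (4) and (5), and let $a(k)$ follow (3) from $a(0)\in[-K/(10L),K]^L$. Put $R_0=R(a(0))$ and $\delta=\min_{i\ne j}|a_i(0)-a_j(0)|$. Suppose that $\delta>0$, and for $\varepsilon>0$ define*

$$
T(\varepsilon)=5K^2\ln\Big(2+\frac1{M\delta}\Big)+1024\,K^4M^2\ln_+\frac{R_0}{\varepsilon}.
$$

*(a) If $\eta_k=\eta$ is constant and $0<\eta\le1/(2LM^2R_0)$, then*

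$$
R(a(k))\le R_*+\varepsilon\qquad\text{for all }k\ge\frac{T(\varepsilon)}{\eta\,(R_*+\varepsilon)}.
$$

*(b) If $\eta_k=1/(2LM^2R(a(k)))$, which is gradient descent with constant step on $\ln R$, then the same bound holds for all $k\ge2LM^2T(\varepsilon)$.*

*In both cases $a(k)$ converges to a global minimizer of $R$. Its entries are the reciprocals of the zeros of the $L$-th orthogonal polynomial of $\lambda\,d\mu(\lambda)$, arranged in the same order as the entries of $a(0)$. If $\delta=0$, no choice of the $\eta_k$ gives convergence to a global minimizer.*

We prove Theorem 1.1 in Section 2.2. An atom of $\mu$ at zero, as occurs for $n<d$, only adds a constant to $R$ and can be removed beforehand.

**II. Optimal depth in polynomial time.** We say that prompts are *$\kappa$-Gaussian* if they are generated as follows. First a covariance $\Sigma$ with $\kappa^{-1}I\preceq\Sigma\preceq I$ is drawn from any law that is invariant under orthogonal conjugation. Then the covariates are drawn independently from $\mathcal N(0,\Sigma)$.

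**Theorem 1.2.** *Let $d,L\ge2$, $\kappa\ge4$ and $n\ge\max\{16d,200L\}$.*

*(a) Consider any $\kappa$-Gaussian prompts. Run (2) with $\eta_k=1/(36L^2nd^3)$ from $a(0)\in[0,1/2]^L$ with separation $\delta>0$. For $\varepsilon\in(0,1)$,*

$$
\mathcal R(A(k))\le R_*+\varepsilon\le7e^{-L/\sqrt\kappa}+\varepsilon\qquad\text{for all }k\ge\frac{\operatorname{poly}(L,n,d,\kappa)}{\varepsilon}\ln\frac1{\delta\varepsilon},
$$

*where the polynomial is universal.*

*(b) There are $\kappa$-Gaussian prompts for which $a_1(0)=\dots=a_L(0)$ implies $\mathcal R(A(k))\ge\frac12e^{-8L/\kappa}$, for all $k$ and all choices of the $\eta_k$.*

*(c) There are $\kappa$-Gaussian prompts for which $\mathcal R(A)\ge e^{-5L/\sqrt\kappa}$ for all $A_1,\dots,A_L\in\mathbb R^{d\times d}$.*

The proof is in Section 3.2. Part (a) is the new statement. Parts (b) and (c) are averaged forms of familiar approximation bounds, cf. [7, 17]. They show that the perturbation is needed and that the depth in (a) has the optimal order.

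**III. Doubling of the depth exponent.** Bordelon, Letey and Pehlevan [2] obtain a depth scaling law $L^{-\beta}$ for power-law data. They also show that separate layers with identical initialization behave like shared ones. The next theorem shows that this behavior is unstable.

**Theorem 1.3.** *Let $L\ge2$, $\beta>0$ and $d\mu=\beta\lambda^{\beta-1}d\lambda$ on $(0,1]$. Then*

$$
R_{\rm tied}=\Theta_\beta(L^{-\beta}),\qquad R_*=\binom{L+\beta}{L}^{-2}=\Theta_\beta(L^{-2\beta}).
$$

*From an identical initialization, (3) never goes below $R_{\rm tied}$. From any $a(0)\in[0,1]^L$ with separation $\delta>0$, and with a suitable constant step $\eta=\Theta_\beta(L^{-5})$, it reaches $2R_*$ within $O_\beta\big(L^{17+2\beta}\ln(L/\delta)\big)$ iterations.*

The proof is in Section 3.3. We have not tried to optimize the polynomial factors in the time bounds.

Section 2 analyzes the dynamics for general $\mu$. Section 3 compares the limit with arbitrary weight matrices and treats the two families of spectra above. Section 4 discusses limitations. The appendices estimate $M$ and show that some regularity of $\mu$ is necessary.

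### 1.2 Related Work

The connection between linear attention and gradient descent is due to von Oswald et al. [15]. Ahn et al. [1] studied the multilayer risk and identified stationary points, in an approximate sense, whose weights are multiples of the inverse covariance. Zhang, Frei and Bartlett [18] proved convergence of gradient flow for one layer, and Gatmiry et al. [6] did so for looped models. In [7], the latter authors related the required depth to the condition number through lower bounds and explicit constructions.

Two recent papers improve on a shared step size by extending the model. Cai and Cao [3] show that transformers with chain of thought learn heavy-ball acceleration through training, and [10] adds layer-wise memory to a looped transformer. Our model has neither a momentum state nor extra connections. Its acceleration comes from the separation of the layers during end-to-end training.

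For unrolled optimization, Wang et al. [16] prove convergence of meta-gradient descent for one shared step size, using a logarithmic objective as in Theorem 1.1(b). The optimal schedules themselves are classical. Chebyshev steps go back at least to Young [17], average-case optimal residual polynomials are treated in [11], and rates under power laws in [14]. Our contribution is that gradient descent on the step sizes reaches these schedules. This is not automatic: for general quadratic losses on products of polynomial factors, training is often attracted to repeated roots [9].

Chou, Gieshoff, Maly and Rauhut [4, Section 2.2] analyze a perturbed identity initialization in deep matrix factorization through an exact multiplicative recursion for the difference of two scalar factors. We use that technique in (8). In our problem the multipliers turn out to be the off-diagonal entries of a Gram matrix, and this additional fact gives a global convergence rate.

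### 1.3 Notation

We write $[m]=\{1,\dots,m\}$ and $\ln_+=\max\{\ln,0\}$. The Euclidean norm is $|\cdot|$, and the operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. For polynomials, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mu)$, and $\lambda$ also denotes the identity function. We abbreviate $R_k=R(a(k))$. When a measure $\nu$ replaces $\mu$, we write $R_\nu$ and $R_*(\nu)$.

## 2 The Dynamics of the Layers

Throughout this section, $L\ge2$ and $\mu$ satisfies the assumptions of Theorem 1.1. In particular, $\|\cdot\|$ is a norm on $\mathcal P_L$. We first show that equal layers remain equal. We then show that nearly equal layers repel each other, and that separated layers cannot stall.

### 2.1 Identical Initialization

We begin with the reduction to scalars.

**Lemma 2.1.** *For rotation-invariant prompts, the iterates (2) satisfy $A_\ell(k)=a_\ell(k)I$, where $a(k)$ follows (3). Moreover, $\mathcal R(A(k))=R_k$.*

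*Proof.* By (1), $\mathcal R(a_1I,\dots,a_LI)=R(a)$. The risk is unchanged when all weights are conjugated by the same orthogonal matrix. At $(a_1I,\dots,a_LI)$, each $\nabla_{A_\ell}\mathcal R$ therefore commutes with every orthogonal matrix, so it is a multiple of $I$. Its trace is $\partial_\ell R(a)$, and hence it equals $d^{-1}\partial_\ell R(a)I$. The claim follows by induction. ∎

For $a\in\mathbb R^L$ and $i\ne j$, define

$$
p=\prod_{\ell}(1-a_\ell\lambda),\qquad p_i=\prod_{\ell\ne i}(1-a_\ell\lambda),\qquad p_{ij}=\prod_{\ell\ne i,j}(1-a_\ell\lambda),\qquad q_i=\lambda p_i.
$$

The next lemma recalls the classical description of the optimum.

**Lemma 2.2.** *The minimum $R_*>0$ is attained by a unique polynomial $p_*$, which has $L$ simple positive zeros. For all $a\in\mathbb R^L$ and $u\in\mathcal P_{L-1}$,*

$$
\langle p_*,\lambda u\rangle=0,\qquad R(a)-R_*=\|p-p_*\|^2.\tag{6}
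$$

*The global minimizers of $R$ are the orderings of the reciprocal zeros of $p_*$. Finite constants $K,M$ satisfying (4) and (5) exist.*

*Proof.* The polynomial $p_*$ is the point of least norm in the affine space $1+\lambda\mathcal P_{L-1}$, which does not contain zero. This gives uniqueness, $R_*>0$ and (6). By (6), $p_*$ is an $L$-th orthogonal polynomial of $\lambda\,d\mu$, so its zeros are simple and positive [12, Theorem 3.3.1]. The description of the minimizers follows.

Condition (4) holds for all large $K$ because $R_*>0$. For (5), let $C$ be the maximum of $\|u\|$ over the compact set of $u\in\mathcal P_{L-1}$ with $\|\lambda u\|=1$. On this set, $\|(1-\alpha\lambda)u\|\ge1$ when $|\alpha|\ge C+1$. For $|\alpha|\le C+1$, the same norm is positive and continuous in $(\alpha,u)$, so it is bounded away from zero. ∎

Our analysis follows the vector $g$ and the Gram matrix $\Gamma$ given by

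$$
g_i=\langle p,q_i\rangle,\qquad\Gamma_{ij}=\langle q_i,q_j\rangle.
$$

Since $\partial_ip=-q_i$, we have $g=-\frac12\nabla R$, and (3) reads $a(k+1)=a(k)+\eta_kg(a(k))$.

**Lemma 2.3.** *For every $a\in\mathbb R^L$ and all $i,j\in[L]$,*

$$
g_i-g_j=(a_i-a_j)\,\Gamma_{ij},\qquad|\Gamma_{ij}|\le M^2R,\qquad\tfrac12\nabla^2R=2\Gamma-\operatorname{diag}(\Gamma).\tag{7}
$$

*In particular, along (3),*

$$
a_i(k+1)-a_j(k+1)=\big(1+\eta_k\Gamma_{ij}(a(k))\big)\big(a_i(k)-a_j(k)\big).\tag{8}
$$

*Proof.* For $i\ne j$ we have $q_i=\lambda(1-a_j\lambda)p_{ij}$ and $q_j=\lambda(1-a_i\lambda)p_{ij}$. Hence

$$
q_i-q_j=(a_i-a_j)\lambda^2p_{ij},\qquad p\cdot\lambda^2p_{ij}=q_iq_j.\tag{9}
$$

Together these give the first identity, and with it (8). Applying (5) with $u=p_i$ and $\alpha=a_i$ gives $\|q_i\|\le M\|p\|$, so the bound on $\Gamma_{ij}$ follows from the Cauchy–Schwarz inequality. Finally, $-\partial_ig_i=\Gamma_{ii}$, while for $j\ne i$,

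$$
-\partial_jg_i=\langle q_j,q_i\rangle+\langle p,\lambda^2p_{ij}\rangle=2\Gamma_{ij}.\qquad∎
$$

By (8), an identical initialization stays identical, so $R_k\ge R_{\rm tied}$ for all $k$. A nearly identical initialization obeys a similar bound for a logarithmically long time.

**Proposition 2.4.** *Suppose that $0<\eta_kR_k\le1/(2LM^2)$ for all $k$, and that $D_0=\max_{i,j}|a_i(0)-a_j(0)|>0$. Then*

$$
R_k\ge\tfrac12R_{\rm tied}\qquad\text{for }0\le k\le2L\ln\frac1{4LMD_0}.
$$

*Proof.* By (7) and (8), each difference grows by a factor of at most $e^{1/(2L)}$ per step. For the stated $k$, all differences are therefore at most $1/(4LM)$. Moreover, $|\partial_i\ln R|=2|g_i|/R\le2M$ everywhere. Moving all coordinates to $a_1(k)$ thus changes $\ln R$ by at most $1/2$. ∎

When $R_*+\varepsilon<R_{\rm tied}/2$, a logarithmic dependence on the size of the perturbation is therefore unavoidable in Theorem 1.1.

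### 2.2 Perturbed Initialization

Let $\mathcal B=[-K/(10L),K]^L$. We first bound the diagonal of $\Gamma$ from below on this box.

**Lemma 2.5.** *We have $KM\ge1$. For $a\in\mathcal B$ and $i\in[L]$,*

$$
\|p_i\|\le K\|q_i\|,\qquad\Gamma_{ii}\ge\frac{R}{2K^2}.\tag{10}
$$

*Proof.* For $0<\lambda<2/K$, every factor satisfies $|1-a_\ell\lambda|\le1+1/(5L)$, so $p_i(\lambda)^2\le e^{2/5}\le3/2$. Also, $\|p_i\|^2\ge R_*$ because $p_i(0)=1$. By (4), the interval $(0,2/K)$ contributes at most three quarters of $\|p_i\|^2$. Consequently,

$$
\|q_i\|^2\ge\frac4{K^2}\int_{[2/K,\infty)}p_i^2\,d\mu\ge\frac{\|p_i\|^2}{K^2}.
$$

Taking $\alpha=0$ in (5) gives $\|q_i\|\le M\|p_i\|$, so $KM\ge1$.

Now write $p=p_i-a_iq_i$. If $a_i\ge0$, then $\langle p_i,q_i\rangle\ge0$ implies $R\le\|p_i\|^2+a_i^2\Gamma_{ii}\le2K^2\Gamma_{ii}$. If $a_i<0$, the triangle inequality gives $R\le(K+K/20)^2\Gamma_{ii}\le2K^2\Gamma_{ii}$. ∎

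For the next two lemmas, assume that

$$
a(0)\in\mathcal B,\qquad0<\eta_kR_k\le\frac1{2LM^2}\quad\text{for all }k.\tag{11}
$$

We measure progress in the rescaled time $\tau_k=\sum_{j<k}\eta_jR_j$.

**Lemma 2.6.** *Under (11), $a(k)\in\mathcal B$ and $R_{k+1}\le R_k-\eta_k|g(a(k))|^2$ for all $k$.*

*Proof.* Consider one step from $a\in\mathcal B$ with $\eta R(a)\le1/(2LM^2)$. The new coordinates are

$$
a_i+\eta g_i=(1-\eta\Gamma_{ii})\,a_i+\eta\Gamma_{ii}\,\frac{\langle p_i,q_i\rangle}{\|q_i\|^2}.
$$

The last fraction lies in $[0,K]$ by (10), and $0\le\eta\Gamma_{ii}\le1$ by (7). So the new point lies in $\mathcal B$.

For the descent inequality we may assume $g\ne0$. Put $\varphi(s)=\frac12R(a+sg)$, so that $\varphi'(0)=-|g|^2$. Let $s_1\in(0,\eta]$ be maximal such that $\varphi\le\varphi(0)$ on $[0,s_1]$. By (7), the largest eigenvalue of $\frac12\nabla^2R$ is at most $2\operatorname{tr}\Gamma\le2LM^2R$. Hence $\varphi''\le|g|^2/\eta$ on $[0,s_1]$, and

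$$
\varphi(s_1)\le\varphi(0)-s_1\Big(1-\frac{s_1}{2\eta}\Big)|g|^2<\varphi(0).
$$

Maximality forces $s_1=\eta$, which gives the claim. ∎

If two layers are close, the polynomials $q_i$ and $q_j$ are nearly parallel. Their inner product is then positive, and (8) pushes the layers apart.

**Lemma 2.7.** *Under (11), the order of the entries of $a(k)$ does not change, and*

$$
\min_{i\ne j}|a_i(k)-a_j(k)|\ge\min\Big\{\frac1{2M},\ \delta\,e^{\tau_k/(5K^2)}\Big\}.
$$

*Proof.* By (7) and (11), the multiplier in (8) is at least $1-1/(2L)\ge3/4$. This preserves the order. It also shows that a difference larger than $1/M$ is still larger than $1/(2M)$ after one step.

Suppose now that $|a_i-a_j|\le1/M$. Using (9), and then (5) with $u=\lambda p_{ij}$ and $\alpha=a_i$, we get

$$
\|q_i-q_j\|=|a_i-a_j|\,\|\lambda^2p_{ij}\|\le|a_i-a_j|\,M\|q_j\|\le\|q_j\|.
$$

By (10), it follows that

$$
2\Gamma_{ij}=\|q_i\|^2+\|q_j\|^2-\|q_i-q_j\|^2\ge\|q_i\|^2\ge\frac{R}{2K^2}.
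$$

The multiplier in (8) is thus at least $1+x$, where $x=\eta_kR_k/(4K^2)\le1/16$. In this range $1+x\ge e^{4x/5}$. Induction on $k$ for each pair completes the proof. ∎

We now use the first identity in (7) in the opposite direction. If the layers are separated and the gradient is small, it forces $\Gamma$ to be nearly diagonal. This gives a gradient dominance inequality.

**Lemma 2.8.** *If $a\in\mathcal B$ and $|a_i-a_j|\ge1/(2M)$ for all $i\ne j$, then*

$$
|g|^2\ge\frac{R\,(R-R_*)}{1024\,K^4M^2}.
$$

*Proof.* The claim is immediate if $|g|\ge R/(32K^2M)$, so assume the opposite.

Define $B_{ij}=g_i/(a_i-a_j)$ for $i\ne j$, and $B_{ii}=0$. By (7),

$$
\Gamma=\operatorname{diag}(\Gamma)+B+B^\top.
$$

On either side of $a_i$, the $r$-th nearest entry is at distance at least $r/(2M)$. Therefore

$$
\|B\|_F^2\le|g|^2\cdot2\sum_{r\ge1}\frac{4M^2}{r^2}\le16M^2|g|^2.
$$

It follows that $\|B+B^\top\|_{\rm op}\le8M|g|\le R/(4K^2)$. Together with (10), this yields

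$$
\Gamma\succeq\frac{R}{4K^2}\,I.
$$

In particular, $q_1,\dots,q_L$ are linearly independent, so they form a basis of $\lambda\mathcal P_{L-1}$. Write $p-p_*=\sum_ic_iq_i$. By (6), we have $g=\Gamma c$ and

$$
R-R_*=c^\top\Gamma c=g^\top\Gamma^{-1}g\le\frac{4K^2}{R}\,|g|^2.
$$

Since $KM\ge1$, this implies the claim. ∎

#### Proof of Theorem 1.1

Let $\delta>0$. Condition (11) holds in case (b) by definition. In case (a) it holds by induction, because the proof of Lemma 2.6 shows that each admissible step does not increase $R$. In both cases $\tau_k\to\infty$, since $R_k\ge R_*>0$.

Let $k_0$ be the first index with $\tau_{k_0}\ge5K^2\ln_+(1/(2M\delta))$. Each increment of $\tau_k$ is at most $1/(2LM^2)\le K^2/4$. Hence

$$
\tau_{k_0}\le\tau_{\rm sep}:=5K^2\ln\Big(2+\frac1{M\delta}\Big).
$$

By Lemma 2.7, the entries of $a(k)$ are $1/(2M)$-separated for all $k\ge k_0$. Lemmas 2.6 and 2.8 then give

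$$
R_{k+1}-R_*\le\Big(1-\frac{\eta_kR_k}{1024K^4M^2}\Big)(R_k-R_*),\qquad k\ge k_0.
$$

Iterating, we obtain

$$
R_k-R_*\le R_0\exp\Big(-\frac{\tau_k-\tau_{\rm sep}}{1024K^4M^2}\Big).\tag{12}
$$

This bound is trivial for $k<k_0$, so it holds for all $k$. Thus $\tau_k\ge T(\varepsilon)$ implies $R_k\le R_*+\varepsilon$.

In case (b), $\tau_k=k/(2LM^2)$, and the claim follows. In case (a), suppose that $R_k>R_*+\varepsilon$ for some $k\ge T(\varepsilon)/(\eta(R_*+\varepsilon))$. Monotonicity of the risk gives $\tau_k\ge k\eta(R_*+\varepsilon)\ge T(\varepsilon)$, a contradiction.

By (6) and (12), the coefficients of $p$ converge to those of $p_*$. The entries of $a(k)$ are the zeros of the monic polynomial $x^Lp(1/x)$, and their order is fixed. They therefore converge to the reciprocal zeros of $p_*$ in that order.

Finally, if $\delta=0$, two entries agree forever by (8). By Lemma 2.2, every global minimizer has distinct entries. ∎

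## 3 Acceleration in Trained Transformers

We now apply Theorem 1.1 to specific prompt distributions. Three properties of (5) follow directly from its squared form:

- It is preserved under sums and mixtures of measures that share the constant $M$.
- The dilation $\lambda\mapsto s\lambda$ multiplies $M$ by $s$.
- Reweighting the measure by a function with values in $[c,\rho c]$, where $c>0$, multiplies $M$ by at most $\sqrt\rho$.

### 3.1 Comparison with Arbitrary Weights

Theorem 1.1 gives optimality among multiples of the identity. When prompts vary in scale, we can also bound the risk of general weight matrices. For a random scale $s>0$, let $\nu(B)=\mathbb E[s\mathbf 1_B(s)]/\mathbb Es$ denote its size-biased law.

**Lemma 3.1.** *Suppose that $H=sH_0$ with $s$ independent of $H_0$, and that $\mathbb E[x_{n+1}x_{n+1}^\top\mid s,H_0]=s\Sigma_0$ for a fixed $\Sigma_0\succ0$. Then $\mathcal R(A)\ge R_*(\nu)$ for all $A_1,\dots,A_L\in\mathbb R^{d\times d}$.*

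*Proof.* Let $(\sigma_j,e_j)$ be orthonormal eigenpairs of $\Sigma_0$, and put $\omega_j=\sigma_j/\operatorname{tr}\Sigma_0$. By (1),

$$
\mathcal R(A)=\frac{\mathbb E[s\operatorname{tr}(X^\top\Sigma_0X)]}{\mathbb Es\cdot\operatorname{tr}\Sigma_0}\ge\sum_j\omega_j\,\mathbb E_{H_0}\int(e_j^\top Xe_j)^2\,d\nu(s).
$$

For fixed $H_0$, each $e_j^\top Xe_j$ is a polynomial in $s$ of degree at most $L$ with value $1$ at $s=0$. Each integral is therefore at least $R_*(\nu)$. ∎

In the limit of long prompts with covariance $s\Sigma_0$, one has $H_0=\Sigma_0$. Gradient descent then attains this lower bound, even though the prompts need not be rotation-invariant. It learns the preconditioner and the schedule together.

**Corollary 3.2.** *In Lemma 3.1, let $H_0=\Sigma_0$ and $L\ge2$, and let $\nu$ satisfy the assumptions on $\mu$ in Theorem 1.1. If the $a_\ell(0)$ are distinct, then for every sufficiently small constant step, (2) converges to a global minimizer of $\mathcal R$ over all $Ld^2$ weights. The limit is $A_\ell=a_\ell^*\Sigma_0^{-1}$, where $a^*$ minimizes $R_\nu$.*

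*Proof.* Work in the eigenbasis of $\Sigma_0$. At diagonal weights, the gradients of (1) are expectations of products of diagonal matrices, so the iterates stay diagonal. Put $b^{(j)}_\ell=\sigma_j(A_\ell)_{jj}$. Then $\mathcal R(A)=\sum_j\omega_jR_\nu(b^{(j)})$, and $b^{(j)}$ follows (3) for $\nu$ with step $\eta d\,\omega_j\sigma_j^2$. All the vectors $b^{(j)}(0)=\sigma_ja(0)$ have distinct entries in the same order. By Theorem 1.1 they converge to the same $a^*$. The limiting risk is $R_*(\nu)$, which is minimal by Lemma 3.1. ∎

### 3.2 Gaussian Prompts

Write $H=\frac1n\Sigma^{1/2}ZZ^\top\Sigma^{1/2}$, where $Z\in\mathbb R^{d\times n}$ is standard Gaussian and independent of $\Sigma$. Then $\mu(B)=\mathbb E\operatorname{tr}(\Sigma\mathbf 1_B(H))/\mathbb E\operatorname{tr}\Sigma$.

Let $\zeta_-$ and $\zeta_+$ be the smallest and largest singular values of $Z/\sqrt n$. The spectrum of $H$ lies in $[\zeta_-^2/\kappa,\zeta_+^2]$. By independence, for the non-negative functions $f$ used below,

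$$
\int f\,d\mu\le\mathbb E\sup\{f(\lambda):\ \zeta_-^2/\kappa\le\lambda\le\zeta_+^2\}.\tag{13}
$$

We use two standard estimates, specialized to $n\ge16d$ and $d\ge2$. By [5, Theorem II.13], for $t\ge0$,

$$
\mathbb P(\zeta_+\ge\tfrac54+t)\le e^{-nt^2/2},\qquad\mathbb P(\zeta_-\le\tfrac34-t)\le e^{-nt^2/2}.\tag{14}
$$

By [8, Proposition 10.4], $\mathbb P\big(\zeta_-\le\frac{n-d+1}{ent}\big)\le t^{-(n-d)}$ for $t\ge1$. In particular,

$$
\mathbb P\big(\zeta_-\le\tfrac1{3t}\big)\le t^{-(n-d)}.\tag{15}
$$

**Lemma 3.3.** *Under the assumptions of Theorem 1.2, the measure $\mu$ satisfies the hypotheses of Theorem 1.1 with*

$$
M=3d\sqrt{Lnd},\qquad K=18\kappa\,(nd)^{1/50}.
$$

*Moreover, $R_*\le7e^{-L/\sqrt\kappa}$, and $R(a)\le2$ for all $a\in[0,1/2]^L$.*

*Proof.* Put $m=nd/2\ge100L$. The variable $r=\|Z\|_F^2/2$ has the Gamma law of shape $m$ and is independent of $(\Sigma,Z/\|Z\|_F)$. The matrix $H/r$ depends only on this pair, and its eigenvalues lie in $(0,2/n]$ almost surely. So $\mu$ is a mixture of dilations of that Gamma law by factors at most $2/n$. In particular, it has infinite support and all moments.

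Lemma A.1 now gives (5) with constant $\frac2n\cdot3m\sqrt{Lm}\le M$. It also gives $R_*\ge(1+m)^{-L}$, since dilations do not change $R_*$. Applying (13) and (15) with $t=(nd)^{1/100}$, and using $n-d\ge100L$, we obtain

$$
\mu\big((0,2/K)\big)\le(2m)^{-L}\le\tfrac12(1+m)^{-L}\le R_*/2.
$$

This is (4).

Next we control the upper tail. For $t\ge1/4$ we have $\ln\big(2(\frac54+t)^2\big)\le25t^2$, as one checks at $t=1/4$ and then by comparing derivatives. Since $n\ge200L$, this gives $\big(2(\frac54+t)^2\big)^{2L}\le e^{nt^2/4}$. By (14), the variable $\zeta_+-\frac54$ is stochastically dominated by one with density $nte^{-nt^2/2}$ on $(0,\infty)$. Hence (13) yields

$$
\int_{(9/4,\infty)}(2\lambda)^{2L}d\mu\le\int_{1/4}^\infty nt\,e^{-nt^2/4}\,dt=2e^{-n/64}.\tag{16}
$$

For $a\in[0,1/2]^L$, we have $|p|\le1$ on $[0,9/4]$ and $|p|\le(2\lambda)^L$ beyond. Thus $R(a)\le1+2e^{-n/64}\le2$.

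Finally, let $y$ be the increasing affine map from $J=[\frac1{4\kappa},\frac94]$ onto $[-1,1]$. Let $C_L$ be the Chebyshev polynomial of degree $L$, and put $v(\lambda)=C_L(y(\lambda))/C_L(y(0))$. Since

$$
|C_L(y(0))|\ge\frac12\Big(\frac{3\sqrt\kappa+1}{3\sqrt\kappa-1}\Big)^L,
$$

we have $v^2\le4e^{-4L/(3\sqrt\kappa)}$ on $J$. On $(0,\frac1{4\kappa})$ we have $|v|\le1$, and this interval has mass at most $e^{-n/32}$ by (13) and (14). For $\lambda>9/4$ we have $1<y(\lambda)\le\lambda$, so $|v|\le(2\lambda)^L$. With (16), we conclude that

$$
R_*\le\|v\|^2\le4e^{-4L/(3\sqrt\kappa)}+e^{-n/32}+2e^{-n/64}\le7e^{-L/\sqrt\kappa}.\qquad∎
$$

#### Proof of Theorem 1.2

(a) With the constants of Lemma 3.3, the step is $\eta=1/(4LM^2)\le1/(2LM^2R_0)$. By Lemma 2.1 and Theorem 1.1(a), it suffices to take $k\ge4LM^2T(\varepsilon)/\varepsilon$. This threshold is $O\big(LK^4M^4\varepsilon^{-1}\ln\frac1{\delta\varepsilon}\big)$.

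For the other two parts, take $\Sigma=sI$ with $s\in[1/\kappa,1]$. Every probability measure $\nu$ on this interval is the size-biased law of such an $s$.

(b) Let $\nu$ give mass $1/2$ to each of $1$ and $1/\kappa$. A uniformly chosen eigenvalue of $ZZ^\top/n$ has mean one, so Jensen's inequality gives

$$
R(\alpha,\dots,\alpha)\ge\tfrac12(1-\alpha)^{2L}+\tfrac12(1-\alpha/\kappa)^{2L}.
$$

If $\alpha\notin(0,2)$, the first term is at least $1/2$. Otherwise the second term is at least $\frac12(1-2/\kappa)^{2L}\ge\frac12e^{-8L/\kappa}$. By (8), all iterates have identical layers.

(c) Let $y$ now map $[1/\kappa,1]$ affinely onto $[-1,1]$. Let $s_0<\dots<s_L$ be the points at which $C_L\circ y$ alternates between $\pm1$, and let $c_j$ be the value at zero of the $j$-th Lagrange polynomial for these nodes. The $c_j$ alternate in sign, so

$$
S:=\sum_j|c_j|=|C_L(y(0))|\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^L\le e^{5L/(2\sqrt\kappa)}.
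$$

Choose $\nu(\{s_j\})=|c_j|/S$. Every $v\in\mathcal P_L$ with $v(0)=1$ satisfies $1=\sum_jc_jv(s_j)\le S\|v\|_{L^2(\nu)}$. Thus $R_*(\nu)\ge S^{-2}$, and Lemma 3.1 gives the claim. ∎

### 3.3 Power-Law Spectra

#### Proof of Theorem 1.3

If $\pi_0,\pi_1,\dots$ are the orthonormal polynomials of $\mu$, expanding in this basis and applying the Cauchy–Schwarz inequality gives

$$
R_*=\Big(\sum_{j=0}^L\pi_j(0)^2\Big)^{-1}.\tag{17}
$$

Here the $\pi_j$ are shifted Jacobi polynomials [12, Chapter IV]. We have $\pi_0=1$ and, for $j\ge1$,

$$
\pi_j(0)^2=\frac{2j+\beta}{\beta}\binom{j+\beta-1}{j}^2=\binom{j+\beta}{j}^2-\binom{j-1+\beta}{j-1}^2.
$$

The sum telescopes, which proves the formula for $R_*$.

For the tied risk, the beta integral gives $R(1,\dots,1)=\binom{2L+\beta}{2L}^{-1}=\Theta_\beta(L^{-\beta})$. If $\alpha\le3$, then

$$
R(\alpha,\dots,\alpha)\ge\int_0^{1/3}(1-3\lambda)^{2L}d\mu=3^{-\beta}R(1,\dots,1).
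$$

If $\alpha>3$, the risk is at least $\mu([2/3,1])$. Hence $R_{\rm tied}=\Theta_\beta(L^{-\beta})$, and (8) gives the statement on identical initialization.

Condition (4) holds with $K=2(2/R_*)^{1/\beta}=\Theta_\beta(L^2)$. On each dyadic interval $(2^{-j-1},2^{-j}]$, the density of $\mu$ varies by a factor of at most $2^{|\beta-1|}$. Lemma A.2 and the three properties listed at the start of this section therefore give (5) with $M=12\cdot2^{|\beta-1|/2}(L+1)^2$.

Since $R_0\le1$, we may take $\eta=1/(2LM^2)$. Theorem 1.1(a) with $\varepsilon=R_*$ then bounds the number of iterations by

$$
LM^2\,T(R_*)/R_*=O_\beta\big(L^{17+2\beta}\ln(L/\delta)\big).\qquad∎
$$

## 4 Discussion

Gradient descent separates the layers of a linear transformer and drives them to the optimal step-size schedule. Both effects come from the identity $g_i-g_j=(a_i-a_j)\Gamma_{ij}$. It makes nearby layers repel each other, and it makes separated layers act almost orthogonally whenever the gradient is small. Conclusions about depth that are drawn from exactly identical initialization can therefore change under arbitrarily small perturbations.

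Our analysis has three main limitations. First, the transformer results concern the population risk and initialization at multiples of the identity. For general prompts the limit is optimal among such weights. We compare it with arbitrary matrices only in Theorem 1.2(c) and Corollary 3.2.

Second, labels are noiseless, and attention updates only the labels. Label noise, or layers that also transform the covariates, would change the identity (7).

Third, the running time depends on the constant $M$. Appendix B shows that irregular spectra can force exponentially small steps for stability at the optimum. We do not know whether gradient flow, which has no such restriction, converges in polynomial time for every spectrum in $[1/\kappa,1]$.

## A Supplement to Section 3

We verify (5) for the two measures from which the spectra of Section 3 are built.

**Lemma A.1.** *Let $\mu$ be the Gamma law with density $h(\lambda)\propto\lambda^{m-1}e^{-\lambda}$, where $m\ge100L$ and $L\ge2$. Then (5) holds with $M=3m\sqrt{Lm}$, and $R_*\ge(1+m)^{-L}$.*

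*Proof.* The orthonormal Laguerre polynomials with positive leading coefficients satisfy [12, Chapter V]

$$
\lambda\pi_j=b_{j+1}\pi_{j+1}+(2j+m)\pi_j+b_j\pi_{j-1},\qquad b_j=\sqrt{j(j+m-1)},
$$

and $\pi_j(0)^2=\binom{j+m-1}{j}$. By (17), $R_*^{-1}=\binom{L+m}{L}\le(1+m)^L$.

Define $\mathcal Du=2\lambda u'+(m-\lambda)u$. For polynomials $u$ and $v$,

$$
\langle\mathcal Du,v\rangle+\langle u,\mathcal Dv\rangle=2\int_0^\infty(\lambda uvh)'\,d\lambda=0.
$$

So $\mathcal D$ is skew-symmetric. It raises the degree by one, with the same leading term as multiplication by $-\lambda$. These two facts give $\mathcal D\pi_j=-b_{j+1}\pi_{j+1}+b_j\pi_{j-1}$. Hence, for $u\in\mathcal P_{L-1}$,

$$
\|\mathcal Du\|\le2b_L\|u\|,\qquad\|\lambda u\|\le(2L+m+2b_L)\|u\|.
$$

Now take $v=(1-\alpha\lambda)u$. Then $\mathcal Dv=(1-\alpha\lambda)\mathcal Du-2\alpha\lambda u$, and skew-symmetry gives $\alpha\langle\lambda u,u\rangle=\langle\mathcal Du,v\rangle$. Therefore

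$$
\|u\|^2=\langle u,v\rangle+\alpha\langle\lambda u,u\rangle=\langle u+\mathcal Du,v\rangle\le(1+2b_L)\|u\|\,\|v\|.
$$

It follows that $\|\lambda u\|\le(2L+m+2b_L)(1+2b_L)\|v\|$. Since $m\ge100L$, the two factors are at most $1.25\,m$ and $2.1\sqrt{Lm}$, respectively. ∎

**Lemma A.2.** *For the uniform distribution on $[1/2,1]$, inequality (5) holds with $M=12(L+1)^2$.*

*Proof.* Put $v=\lambda u\in\mathcal P_L$. Expanding in Legendre polynomials gives

$$
\sup_{[1/2,1]}v^2\le\sum_{j=0}^L(2j+1)\,\|v\|^2=(L+1)^2\|v\|^2.
$$

Let $\theta=1/(8(L+1)^2)$. The set of $\lambda\in[1/2,1]$ with $|\lambda^{-1}-\alpha|<\theta$ has length at most $2\theta$, and hence probability at most $4\theta$. It therefore contributes at most half of $\|v\|^2$. Outside this set, $|(1-\alpha\lambda)u|\ge\theta|v|$. Thus $\|(1-\alpha\lambda)u\|\ge\theta\|v\|/\sqrt2$, and $8\sqrt2\le12$. ∎

## B Necessity of a Regularity Condition

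A single outlying eigenvalue can make the optimum unstable for all but exponentially small steps.

**Lemma B.1.** *Let $\mu$ give mass $1/2$ to the point $1$ and spread the remaining mass uniformly over $(0,1/4)$. If $\eta>4\cdot9^{1-L}$, then every global minimizer of $R$ is a linearly unstable fixed point of (3) with constant step $\eta$.*

*Proof.* Let $a$ be a global minimizer, with its smallest entry labeled $a_1$. An orthogonal polynomial has all its zeros in the interior of the convex hull of the support, and at most one zero in each gap of the support [12, Chapter III]. By Lemma 2.2, it follows that $a_\ell\ge4$ for all $\ell\ge2$. Hence

$$
\Gamma_{11}\ge\frac12\prod_{\ell\ge2}(1-a_\ell)^2\ge\frac12\,9^{L-1}.
$$

At $a$ we have $g=0$ and distinct entries, so $\Gamma$ is diagonal by (7). The Jacobian of the update is therefore $I-\eta\Gamma$. It has the eigenvalue $1-\eta\Gamma_{11}<-1$. ∎
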